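# Bounding the Probability of Lifetime Ruin by the Harmonic Mean of Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual consumes at a constant rate and invests in a riskless and a risky asset. Volatility is a function of a stationary diffusion and is bounded above and away from zero. We ask what the harmonic mean volatility says about her minimum probability of ruin, averaged over the initial state. For every hazard rate, it determines the least wealth at which some model makes this probability arbitrarily small. For zero hazard rate, the best lower bound over all models is the positive part of the tangent, at zero wealth, to the constant-volatility formula. With one Ornstein–Uhlenbeck factor, the slope of this tangent is then exact if and only if the market is complete or volatility is constant. For reversible factors independent of the stock's noise, the tangent remains a lower bound for hazard rates up to the interest rate.

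## 1. Introduction

A retiree who lives off a defined contribution account wants to know how likely she is to run out of money. The actuary who advises her needs a model of volatility. The dynamics of that model are harder to estimate than its long-run distribution, so it is useful to know what follows from the distribution alone.

Bayraktar, Hu and Young (2011), BHY below, minimize the probability of lifetime ruin under stochastic volatility. For fast mean reversion, the leading term of their formal expansion is the constant-volatility formula $(1-rw/c)^p$. Here $w$ is wealth, $c$ is the rate of consumption and $r$ is the rate of interest. The exponent $p$ is computed at the *harmonic mean volatility* $\sigma_*$, defined by $1/\sigma_*^2=\mathbf E[1/\sigma_t^2]$. At intermediate speeds, BHY rely on numerical work. We ask whether $\sigma_*$ says anything exact when no limit is taken.

The closest earlier work is of four kinds: (1) explicit solutions for constant volatility (Browne, 1997; Young, 2004); (2) duality for ruin problems (Bayraktar and Young, 2011) and dynamic programming for goal-reaching problems with factors (Liang et al., 2026); (3) utility and growth maximization with factors, in asymptotic regimes (Guasoni and Robertson, 2012; Fouque et al., 2022) or with a prescribed invariant law (Kardaras and Robertson, 2021; Itkin et al., 2022); (4) identities for uncontrolled processes in which only a mean survives, such as the ballot theorem (Takács, 1967) and the formula for the mean reciprocal of a perpetuity (Molchan, 1999; Bertoin and Yor, 2005). Our main tool is an identity of the fourth kind for a free boundary. We know of no earlier such identity for optimally controlled ruin.

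Section 2 describes the market. In Section 3, we prove the identity and apply it at zero wealth. In Section 4, we minimize the probability of ruin over all models with a given $\sigma_*$. Section 5 treats uncorrelated, reversible volatility, and Section 6 gives numerical values and the remaining questions.

Our findings concern the stationary average $\langle\psi\rangle$ of the minimum probability of ruin. Let $\lambda$ be the hazard rate and $\mu$ the drift of the stock. Let $g=r+(\mu-r)^2/(2\sigma_*^2)$, the growth rate of the log-optimal portfolio.

- For every $\lambda\ge0$, the infimum of $\langle\psi\rangle$ over models vanishes exactly when $w\ge c/g$. For $\lambda=0$, it equals $(1-gw/c)^+$ at every wealth (Theorem 4.1).
- Let $\lambda=0$ and take one Ornstein–Uhlenbeck factor. If the correlation is $\pm1$, the slope of $\langle\psi\rangle$ at zero wealth is exactly $-g/c$, whatever the speed and the volatility function. At any other correlation, non-constant volatility makes a poor individual strictly worse off. This loss disappears in both the fast and the slow limit (Theorem 3.5 and Corollary 3.6).
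- Let the factors be reversible and independent of the stock's noise. For $\lambda\le r$, we have $\langle\psi\rangle\ge1-rpw/c$. For $\lambda=0$, a sharp inequality holds for the capital needed to meet any target probability of ruin (Theorem 5.1).

None of the proofs assumes that $\psi$ is smooth.

## 2. The Market and the Minimum Probability of Ruin

Let $B=(B^{(1)},\dots,B^{(d)})$ be a standard Brownian motion. The riskless asset earns $r>0$. The risky asset and the $\mathbf R^k$-valued factor follow
$$
dS_t=S_t\big(\mu\,dt+f(Y_t)\,dB^{(1)}_t\big),\qquad dY_t=\beta(Y_t)\,dt+\Sigma(Y_t)\,dB_t ,
$$
in which $\mu>r$. We assume that $\beta$ and $\Sigma$ are Lipschitz and that $Y$ has an invariant law $\nu$. The function $f$ is smooth, positive, Lipschitz, bounded, and bounded away from zero. We call such a specification a *model*. The filtration is generated by $B$ and $Y_0$, and $\langle\cdot\rangle$ denotes the average over $y$ with respect to $\nu$. Set
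$$
\theta=\frac{\mu-r}{f},\qquad s=\frac{\theta^2}{2},\qquad \frac1{\sigma_*^2}=\Big\langle\frac1{f^2}\Big\rangle,\qquad \bar s=\langle s\rangle,\qquad g=r+\bar s .
$$

The *one-factor model* uses the Ornstein–Uhlenbeck factor of BHY, standardized so that $\nu=\mathcal N(0,1)$:
$$
dY_t=-\frac1\epsilon Y_t\,dt+\sqrt{\frac2\epsilon}\,\Big(\rho\,dB^{(1)}_t+\sqrt{1-\rho^2}\,dB^{(2)}_t\Big).
$$
Here $\epsilon>0$ need not be small. If $|\rho|=1$, we take $d=1$, and the market is complete.

The individual invests the amount $\pi_t$ in the risky asset, with $\pi$ progressively measurable and locally square integrable. Her wealth follows
$$
dW_t=[rW_t+(\mu-r)\pi_t-c]\,dt+f(Y_t)\pi_t\,dB^{(1)}_t .
$$
Let $\tau_0$ be the first time that $W$ reaches zero. Her lifetime is independent of the market and has hazard rate $\lambda\ge0$, so the minimum probability of lifetime ruin is
$$
\psi(w,y)=\inf_\pi \mathbf E^{w,y}\big[e^{-\lambda\tau_0}\big].
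$$
We set $e^{-\lambda\cdot\infty}=0$ even when $\lambda=0$. That case describes an endowment that must pay forever.

It is convenient to use $u=1-rw/c$ and $a_t=rf(Y_t)\pi_t/c$. Then
$$
u_t=e^{rt}(u_0-I_t),\qquad I_t=\int_0^te^{-rt'}a_{t'}\big(\theta(Y_{t'})\,dt'+dB^{(1)}_{t'}\big). \tag{2.1}
$$
Ruin occurs at $u=1$. At the *safe level* $u=0$, the individual stops investing and is never ruined.

Let $G(P)=(rP-\lambda)(P-1)/P$. For $P>1$, the drift of $e^{-\lambda t}u_t^P$ is smallest when $a=\theta u/(P-1)$, and its minimum is
$$
\frac{P}{P-1}\big(G(P)-s(Y_t)\big)e^{-\lambda t}u_t^P . \tag{2.2}
$$
Let $p(\cdot)$ be the inverse of $G$ on $[\max(1,\lambda/r),\infty)$. Write $p=p(\bar s)$, $p_-=p(\inf s)$ and $p_+=p(\sup s)$. For constant volatility $\sigma_*$, the minimum probability of ruin is $u^p$ (Browne, 1997; Young, 2004). If $\lambda=0$, then $rp(s)=r+s$, so that $rp=g$.

**Lemma 2.1.** *We have $\psi\le u^{p_-}$ for $w\le c/r$. Moreover, $(1-\psi(w,y))/w$ is non-increasing in $w$, so that*
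$$
\zeta(y):=-\psi_w(0+,y)=\sup_{w>0}\frac{1-\psi(w,y)}{w}.
$$

*Proof.* For $P=p_-$, the minimizing control in (2.2) makes $e^{-\lambda t}u_t^P$ a supermartingale. This gives the first claim.

The second uses bold play, as in Dubins and Savage (1965). Let $w<w'<w''$, and fix a strategy from $w'$, with wealth $W'$ and ruin time $\tau'$. Starting from $w$, hold $A/f(Y_t)$ until the time $T_A$ at which wealth leaves $(0,w'')$. On the event $E_A$ that it leaves at $w''$, hold the same amounts as the fixed strategy thereafter. If also $W'_{T_A}\le w''$, ruin does not occur before $\tau'$.

As $A\to\infty$, we have $T_A\to0$ in probability and $\mathbf P(E_A)\to w/w''$. Also, $\mathbf E[e^{-\lambda\tau'}\mid\mathcal F_{T_A}]\to\mathbf E[e^{-\lambda\tau'}]$, because Brownian martingales are continuous. Hence $1-\psi(w,y)\ge(w/w'')(1-\psi(w',y))$. Let $w''\downarrow w'$. ∎

**Lemma 2.2.** *Let $u<u'\le1$ and $\eta=(u'-u)/2$, and define $T$ by $\eta e^{rT}=1$. Consider two individuals, possibly in different markets, who start from $u$ and $u'$. Suppose that their gains $I$ in (2.1) differ by at most $\eta$ on $[0,T]$, and let the first stop investing at the safe level. Then the first is not ruined before the second, and she is never ruined if the second is solvent throughout $[0,T]$.*

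*Proof.* Until the first individual is safe, $u_t\le u'_t-\eta e^{rt}$ on $[0,T]$. ∎

By Lemma 2.1 and monotonicity, $\psi$ is continuous in $w>0$. Lemma 2.2 then shows that it is upper semicontinuous in $y$, so the averages below are defined.

## 3. A Conservation Law for the Free Boundary

### 3.1. A Related Optimal Stopping Problem

We use the controller-stopper problem in Section 3.1 of BHY, with the controller's strategy held fixed. Let $\gamma$ be smooth and compactly supported in $(0,\infty)\times\mathbf R^k$, with $\gamma=0$ if $d=1$. Define
$$
dX_t=(\lambda-r)X_t\,dt-\theta(Y_t)X_t\,dB^{(1)}_t+\gamma(X_t,Y_t)\,dB^{(2)}_t ,
$$
$$
V^\gamma(x,y)=\inf_{\tau\le\infty}\mathbf E^{x,y}\Big[\int_0^\tau e^{-\lambda t}cX_t\,dt+e^{-\lambda\tau}\min(cX_\tau/r,1)\Big]. \tag{3.1}
$$
The process $e^{(r-\lambda)t}X_t$ is a positive martingale. Paying $cX_\tau/r$ is therefore equivalent to never stopping, and
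$$
V^\gamma(x,y)=\inf_{\tau\le\infty}\mathbf E^{x,y}\Big[\int_0^\tau e^{-\lambda t}cX_t\,dt+e^{-\lambda\tau}\Big]. \tag{3.2}
$$
Write $\phi^\gamma=1-V^\gamma$.

**Lemma 3.1.** *The function $V^\gamma$ is continuous, and*
$$
V^\gamma(x,y)\le\psi(w,y)+wx,\qquad V^\gamma(x,y)<cx/r. \tag{3.3}
$$
*Moreover,*
$$
d\phi^\gamma(X_t,Y_t)=\mathbf 1_{\{\phi^\gamma>0\}}\,(cX_t-\lambda V^\gamma)\,dt+\ell_t\,dt+dM_t, \tag{3.4}
$$
*in which $M$ is a martingale, $\ell\ge0$, and $\ell_t=0$ unless $(X_t,Y_t)$ lies on the boundary of $\{\phi^\gamma>0\}$.*

*Proof.* By (3.2), the values at two initial states differ by at most $c\,\mathbf E\int_0^\infty e^{-\lambda t}|X_t-X_t'|\,dt$. This gives continuity.

For any strategy, $e^{-\lambda t}X_tW_t+\int_0^te^{-\lambda t'}cX_{t'}\,dt'$, stopped at $\tau_0$, is a non-negative local martingale. Taking $\tau=\tau_0$ in (3.2) gives the first inequality in (3.3). It implies $V^\gamma\le u^{p_-}+(1-u)cx/r$. Since $p_->1$, small $u$ gives the second inequality.

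We now use a standard fact of optimal stopping (Karatzas and Shreve, 1998, Appendix D). For a cost process that is continuous on $[0,\infty]$ and has an integrable supremum, the value process is a submartingale. Its increasing part $A$ is continuous and grows only where value and cost coincide.

Apply this to (3.1). By (3.3), $A$ grows only on $\{\phi^\gamma=0\}$, and
$$
d\phi^\gamma(X_t,Y_t)=(cX_t-\lambda V^\gamma)\,dt-e^{\lambda t}dA_t+dM_t .
$$
As in El Karoui et al. (1997), apply Tanaka's formula to this non-negative semimartingale. If $\Lambda$ is its local time at zero, then
$$
0\le\tfrac12\,d\Lambda_t=\mathbf 1_{\{\phi^\gamma=0\}}(cX_t-\lambda)\,dt-e^{\lambda t}dA_t\le cX_t\,dt .
$$
Thus $\frac12d\Lambda_t=\ell_t\,dt$. Finally, $\Lambda$ is constant on any time interval on which $\phi^\gamma$ stays positive or stays zero. ∎

When $\gamma=0$, we drop the superscript. Then $X_t=xe^{\lambda t}H_t$, in which
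$$
H_t=\exp\Big(-\int_0^t(r+s(Y_{t'}))\,dt'-\int_0^t\theta(Y_{t'})\,dB^{(1)}_{t'}\Big).
$$
By (3.2), $V$ is non-decreasing in $x$, and $V(x,y)<1$ exactly when $x$ is less than the free boundary
$$
x_0(y)=\sup_{\tau>0}\frac{\mathbf E[1-e^{-\lambda\tau}]}{c\,\mathbf E^y\int_0^\tau H_t\,dt}. \tag{3.5}
$$

**Lemma 3.2.** *In every model $\zeta\le x_0$, with equality if $d=1$. In the one-factor model, $x_0(y')\le e^{C|y-y'|}x_0(y)$ for some constant $C$.*

*Proof.* If $x_0(y)<\infty$, put $x=x_0(y)$ in (3.3) to get $\zeta\le x_0$.

Let $d=1$ and fix $\tau$. By martingale representation, $W_t=H_t^{-1}\mathbf E[c\int_t^\tau H_{t'}\,dt'\mid\mathcal F_t]$ is a wealth process up to $\tau$, and it is positive before $\tau$. Its initial value is the denominator in (3.5). Hence $\zeta\ge x_0$.

In the one-factor model, fix a bounded Brownian stopping time $\tau$, and let $j(y)=\mathbf E^y\int_0^\tau H_t\,dt$. Since $\partial_yY_t=e^{-t/\epsilon}$, we have $\partial_yH_t=H_tZ_t$, with
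$$
Z_t=-\int_0^t\theta'(Y_{t'})e^{-t'/\epsilon}\big(dB^{(1)}_{t'}+\theta(Y_{t'})\,dt'\big).
$$
Under the measure $\mathbf Q$ with density process $e^{rt}H_t$, the process $Z$ is a martingale. Let $D=\int_0^\tau e^{-rt}dt\le1/r$. Then $j=\mathbf E^{\mathbf Q}D$ and $j'=\mathbf E^{\mathbf Q}[Z_\tau D]$.

The quadratic variation of $Z$ at $\tau$ is at most a constant times $D$. The Cauchy–Schwarz inequality therefore gives $|j'|\le Cj$, with $C$ independent of $\tau$. The resulting bound on $j(y)/j(y')$ extends to unbounded $\tau$ by monotone convergence. Now use (3.5). ∎

### 3.2. The Average of the Free Boundary

**Theorem 3.3.** *In every model and for every $\lambda\ge0$, the average $\langle x_0\rangle$ is finite, and*
$$
c\,\langle x_0\rangle\le g+\lambda\Big\langle\int_0^{x_0}V(x,\cdot)\,\frac{dx}{x}-1\Big\rangle. \tag{3.6}
$$
*Equality holds in the one-factor model, for all $f$, $\epsilon$ and $\rho$. In particular, $c\langle x_0\rangle=g$ in that model when $\lambda=0$.*

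*Proof.* The function $\phi(\cdot,y)$ is non-increasing, and $\phi(0+,y)=1$. For any $\delta>0$, (3.2) gives
$$
\phi(x,y)\le\lambda\delta+\mathbf E\Big(1-cx\int_0^\delta H_t\,dt\Big)^+ ,
$$
so $\phi(\infty,y)=0$. Frullani's formula now gives, for $K>0$,
$$
\int_0^\infty\big(\phi(xK,y)-\phi(x,y)\big)\frac{dx}{x}=-\ln K, \tag{3.7}
$$
with an integrand of constant sign.

Let $Y_0$ have law $\nu$. Put $K_t=e^{\lambda t}H_t$ and $q(x,y)=\mathbf 1_{\{x<x_0(y)\}}(cx-\lambda V(x,y))$. Take expectations in (3.4). Because $Y_1$ and $Y_0$ have the same law, we obtain
$$
\mathbf E\big[\phi(xK_1,Y_1)-\phi(x,Y_1)\big]\ge\mathbf E\int_0^1q(xK_t,Y_t)\,dt. \tag{3.8}
$$

Integrate (3.8) against $dx/x$. By (3.7), the left side becomes $-\mathbf E\ln K_1=g-\lambda$. On the right, the substitution $x\mapsto x/K_t$ removes $K_t$. The order of integration may be changed because $V\le\min(cx/r,1)$ implies $q/x\ge-(c\lambda/r)\mathbf 1_{\{x<\lambda/c\}}$. Therefore,
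$$
g-\lambda\ge\Big\langle\int_0^{x_0}\Big(c-\frac{\lambda V}{x}\Big)dx\Big\rangle .
$$
The inner integral is at least $cx_0/2$ minus a constant. Thus $\langle x_0\rangle<\infty$, and (3.6) follows.

In the one-factor model, $x_0$ is finite and continuous by Lemma 3.2. So $\ell_t$ vanishes unless $xK_t=x_0(Y_t)$. For each time and each sample path, this happens for only one $x$. By Fubini's theorem, (3.8) is an equality for almost every $x$. ∎

**Corollary 3.4.** *Let $m=\max(r,\lambda)$, and let $\kappa\ge m$ solve $\kappa=m+\bar s+\lambda\ln(\kappa/m)$. In every model,*
$$
\langle\psi(w,\cdot)\rangle\ge1-\frac{\kappa w}{c}.
$$
*If $\lambda=0$, then $\kappa=g$. In general, $\kappa\le\frac{e}{e-1}\,rp$.*

*Proof.* Deterministic times in (3.5) give $x_0\ge m/c$. We claim that $\int_0^{m/c}V\,dx/x\le2-r/m$. For $\lambda\le r$, this follows from $V\le cx/r$. For $\lambda>r$, put $z=cx/\lambda$ and stop at the time $t$ with $e^{-(\lambda-r)t}=z$. This gives
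$$
V\le\frac\lambda r z-\frac{\lambda-r}{r}\,z^{\lambda/(\lambda-r)},
$$
and the integral of the right side against $dz/z$ over $(0,1)$ is $2-r/\lambda$.

Use $V\le1$ for $x>m/c$. Then (3.6) and Jensen's inequality give
$$
c\langle x_0\rangle\le m+\bar s+\lambda\ln\big(c\langle x_0\rangle/m\big).
$$
Hence $c\langle x_0\rangle\le\kappa$, and the bound follows from $1-\psi\le w\zeta\le wx_0$.

Finally, $\lambda\ln(\kappa/m)\le m\ln(\kappa/m)\le\kappa/e$, while $rp=r+\lambda+\bar s-\lambda/p\ge m+\bar s$. ∎

*Remark.* Here is a heuristic reading for $\lambda=0$. Suppose that a fund of size $w$ can pay $c$ forever from a fraction $1-\langle\psi\rangle$ of all starting dates. Reinvesting all payments in new funds would make income grow at rate at least $(1-\langle\psi\rangle)c/w$. No portfolio grows faster than $g$.

### 3.3. When the Harmonic Mean Is Exact

By Lemma 2.1 and monotone convergence, the slope of $\langle\psi\rangle$ at zero wealth is $-\langle\zeta\rangle$.

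**Theorem 3.5.** *Let $\lambda=0$. In the one-factor model, $\langle\zeta\rangle\le g/c$, with equality if and only if $|\rho|=1$ or $f$ is constant.*

*Proof.* Lemma 3.2 and Theorem 3.3 give the inequality, and they give equality when $|\rho|=1$. For constant $f$, equality follows from $\psi\le u^p$.

Let $|\rho|<1$ and let $f$ be non-constant. For every $\gamma$, the diffusion $(X,Y)$ is non-degenerate. It therefore spends no time in Lebesgue-null sets and visits every open set before time 1 with positive probability.

Let $\mathcal C=\{x<x_0(y)\}$, an open set with null boundary. For $\gamma=0$, (3.4) says that $\phi(X,Y)$ has drift $cX\mathbf 1_{\mathcal C}$. By interior elliptic regularity, $V$ is smooth in $\mathcal C$ and solves $\mathcal AV+cx=0$ there, in which $\mathcal A$ is the generator for $\gamma=0$.

The strip $\{x<r/c\}$ lies in $\mathcal C$. Suppose that $V_{xy}=0$ on this strip. Since $V(0+,y)=0$, the function $V$ does not depend on $y$ there, so $s(y)x^2V_{xx}=rxV_x-cx$. As $s$ is not constant, both sides vanish. Then $V=cx/r$, contrary to (3.3). Hence $V_{xy}\ne0$ on the closure of some open ball $O$, with $\overline O\subset\mathcal C$.

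Choose a small $\gamma$ that vanishes outside $O$ and has the strict sign of $V_{xy}$ in $O$. Then
$$
\chi:=\tfrac12\gamma^2V_{xx}+\gamma\sqrt{2(1-\rho^2)/\epsilon}\;V_{xy}
$$
is positive in $O$ and zero elsewhere. From now on, let $X$ be driven by this $\gamma$.

The process $\phi(X,Y)$ has drift $cX\mathbf 1_{\mathcal C}-\chi$. Indeed, Itô's formula applies in $\mathcal C$, the dynamics are unchanged outside $\overline O$, and these two open sets cover the state space. Thus $V(X_t,Y_t)+\int_0^tcX_{t'}\,dt'$ is a submartingale. Since $V\le\min(cx/r,1)$, (3.1) gives $V\le V^\gamma$, that is, $\phi^\gamma\le\phi$.

Suppose now that $\langle\zeta\rangle=g/c$. Then $\zeta=x_0$ almost everywhere. By (3.3), $\phi^\gamma(x,y)>0$ whenever $x<\zeta(y)$. So the open set $\{\phi^\gamma>0\}\subset\mathcal C$ has full measure in $\mathcal C$, and its boundary is null. By (3.4), $\phi^\gamma(X,Y)$ has drift $cX\mathbf 1_{\mathcal C}$.

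Start the diffusion outside $\mathcal C$, where $\phi=\phi^\gamma=0$. We obtain the contradiction
$$
0\le\mathbf E(\phi-\phi^\gamma)(X_1,Y_1)=-\mathbf E\int_0^1\chi(X_t,Y_t)\,dt<0 .\qquad ∎
$$

**Corollary 3.6.** *Let $\lambda=0$, and fix $f$ and $\rho$ in the one-factor model. Then $\langle\zeta\rangle\to g/c$ both as $\epsilon\to0$ and as $\epsilon\to\infty$. If $|\rho|<1$ and $f$ is not constant, every finite speed therefore gives a strictly smaller $\langle\zeta\rangle$ than either limit.*

*Proof.* Let $Y_0$ have law $\nu$. Take $P=p(\bar s)$ for the first limit and $P=p(s(Y_0))$ for the second. Then $\int_0^t(s(Y_{t'})-G(P))\,dt'\to0$ in probability, uniformly on bounded intervals. This follows from the ergodic theorem in the first case and from continuity of paths in the second.

Start from $u'\in(u,1)$ and use the minimizing control in (2.2). The process
$$
u_t^P\exp\Big(\frac P{P-1}\int_0^t\big(s(Y_{t'})-G(P)\big)dt'\Big)
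$$
is a non-negative local martingale. Hence the probability of ruin by any fixed time has upper limit at most $\mathbf E[(u')^P]$. Apply Lemma 2.2 and let $u'\downarrow u$ to get $\limsup\langle\psi(w,\cdot)\rangle\le\mathbf E[u^P]$.

Thus $\liminf\langle\zeta\rangle\ge\mathbf E[1-u^P]/w$. As $w\downarrow0$, the right side tends to $r\,\mathbf E[P]/c=g/c$. ∎

## 4. The Least Probability of Ruin for a Given Harmonic Mean

Fix $r$, $\mu$, $c$, $\lambda$ and $\sigma_*$. Let $\Psi(w)$ be the infimum of $\langle\psi(w,\cdot)\rangle$ over all models with harmonic mean volatility $\sigma_*$.

**Theorem 4.1.** *For every $\lambda\ge0$, we have $\Psi(w)=0$ if and only if $w\ge c/g$. If $\lambda=0$, then*
$$
\Psi(w)=\Big(1-\frac{gw}{c}\Big)^+\qquad\text{for all } w\ge0 .
$$
*Both statements remain true if the infimum is restricted to one-factor models with $|\rho|<1$.*

*Proof.* For $\lambda=0$, the lower bound is Corollary 3.4. For $0<\lambda'<\lambda$, Jensen's inequality gives $\langle\psi_\lambda\rangle\ge\langle\psi_{\lambda'}\rangle^{\lambda/\lambda'}$, in which the subscript is the hazard rate. Since $\kappa\to g$ as the hazard rate tends to zero, Corollary 3.4 yields $\Psi(w)>0$ for $w<c/g$.

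It remains to make $\langle\psi(w,\cdot)\rangle$ arbitrarily small for each $w>c/g$, using one-factor models with $|\rho|<1$. Lemma 2.1 then gives $\Psi\le(1-gw/c)^+$ at every wealth. We build $H$ from an eigenfunction, in the manner of Hansen and Scheinkman (2009).

*Step 1: An auxiliary market.* Let $\delta=\epsilon\bar s\le1$, and define
$$
F(y)=\delta\int_0^\infty t^{\delta-1}e^{ty-t^2/2}\,dt,\qquad \theta=\sqrt{\frac2\epsilon}\,\frac{F'}{F}.
$$
Integration by parts gives $F''-yF'=\delta F$. So $R=F'/F>0$ solves $R'-yR+R^2=\delta$. Since $F$ is log-convex, $R'\ge0$, and thus $R\le|y|+\sqrt\delta$. Gaussian integration by parts now gives $\langle R^2\rangle=\delta$, that is, $\langle\theta^2/2\rangle=\bar s$.

Take $\rho=-1$. By Itô's formula,
$$
H_t=e^{-gt}\,F(Y_t)/F(Y_0).
$$

*Step 2: The limit $\epsilon\to0$.* We have $F(0)=2^{\delta/2}\Gamma(1+\delta/2)\to1$. Also, $F'(y)\le C\delta(1+|y|)e^{y^2/2}$ for an absolute constant $C$. With $l=\ln(1/\epsilon)$, it follows that
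$$
\big\langle|F-F(0)|\,\mathbf 1_{\{|y|\le l\}}\big\rangle\le C'\delta(1+l)^3\to0 .
$$
Let $Y_0$ have law $\nu$ and fix $T$. Gaussian tail bounds on $\lceil T/\epsilon\rceil$ intervals of length $\epsilon$ show that $\mathbf P(\sup_{t\le T}|Y_t|>l)\to0$. Therefore, in probability,
$$
H_T\to e^{-gT},\qquad\int_0^TH_t\,dt\to\frac{1-e^{-gT}}g .
$$
Since $w>c/g$, we may fix $T$ so large that the event
$$
w-c\int_0^TH_t\,dt>\frac cr\,H_T \tag{4.1}
$$
has probability tending to one.

*Step 3: Return to admissible models.* Fix a small $\epsilon$. Choose smooth, Lipschitz functions $\theta_j$, bounded above and away from zero, with $\theta_j\to\theta$ in $L^2(\nu)$ and $\langle\theta_j^2/2\rangle=\bar s$. Choose $\rho_j\downarrow-1$. The one-factor models with $f_j=(\mu-r)/\theta_j$ and correlation $\rho_j$ have harmonic mean volatility $\sigma_*$.

Their processes $H^j$ converge to $H$ in probability, uniformly on $[0,T]$. So (4.1) still has probability close to one for large $j$.

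In model $j$, use the log-optimal proportion, $\pi=\theta_jW/f_j$. Then $H^j_tW_t=w-c\int_0^tH^j_{t'}\,dt'$. On the event (4.1), wealth stays positive and reaches the safe level $c/r$ by time $T$. ∎

## 5. Uncorrelated and Reversible Volatility

The models of Section 4 use strong correlation. In this section, we assume the following.

**(R)** The factor $Y$ is driven by $B^{(2)},\dots,B^{(d)}$ only, and it is reversible with respect to $\nu$.

This covers any number of independent Ornstein–Uhlenbeck factors, at any speeds, that are independent of $B^{(1)}$.

For $\lambda=0$ and a target $v\in(0,1)$, let $w_v(y)=\inf\{w:\psi(w,y)\le v\}$ be the required capital. Define the *implied volatility* $\sigma_v(y)$ as the constant volatility that requires the same capital:
$$
\Big(1-\frac{rw_v}{c}\Big)^{p_v}=v,\qquad rp_v=r+\frac{(\mu-r)^2}{2\sigma_v^2}.
$$
Lemmas 2.1 and 5.3 show that $p_-\le p_v\le p_+$.

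**Theorem 5.1.** *Assume (R).*

*(i) If $0\le\lambda\le r$, then $\langle\zeta\rangle\le rp/c$. Hence $\langle\psi(w,\cdot)\rangle\ge1-rpw/c$ for all $w$.*

*(ii) If $\lambda=0$, then $\langle1/\sigma_v^2\rangle\le1/\sigma_*^2$ for every $v\in(0,1)$.*

*For constant $f$, the bounds on $\langle\zeta\rangle$ and $\langle1/\sigma_v^2\rangle$ are attained.*

**Corollary 5.2.** *Assume (R), $\lambda=0$ and $v\ge e^{-g/r}$. Then $\langle w_v\rangle\ge(c/r)(1-v^{r/g})$, which is the capital required under constant volatility $\sigma_*$.*

*Proof.* Let $L=\ln(1/v)\le p$. The increasing function $P\mapsto e^{-L/P}$ is convex on $(0,L/2]$ and concave afterwards. Its tangent at $p$ is non-negative at $P=0$, so this tangent lies above the whole graph. Since $\langle p_v\rangle\le p$ by (ii), we get $\langle e^{-L/p_v}\rangle\le e^{-L/p}$. ∎

### 5.1. Approximating the Factor by a Jump Process

From now on, regard $\psi$ as a function of $(u,y)$. Let $\mathcal K$ be the set of convex functions $h$ on $[0,1]$ with $u^{p_+}\le h\le u^{p_-}$. Each satisfies
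$$
h'(0)=0,\qquad u^{p_+-1}\le h/u\le h'\le p_+ . \tag{5.1}
$$
For $0<x<h'(1-)$, let $u(x)\in(0,1)$ be the generalized inverse of $h'$. Fix $n\ge1$, and let $\Pi$ be the transition kernel of $Y$ over time $1/n$.

**Lemma 5.3.** *There are Borel functions $\psi_n$, with $\psi_n(\cdot,y)\in\mathcal K$, such that $\limsup_n\psi_n\le\psi$. For each $y$, the function $h=\psi_n(\cdot,y)$ satisfies*
$$
s(y)\,x^2u'(x)\ge rux-\lambda h(u)+n(\Pi\psi_n-\psi_n)(u,y),\qquad u=u(x), \tag{5.2}
$$
*for almost every $x\in(0,h'(1-))$.*

*Proof.* We iterate over jumps, as in Davis (1993). Freeze $\theta$ at $\theta(y)$ in (2.1), and let $\tau$ be the exit time of $u_t$ from $(0,1)$. For $h\in\mathcal K$, put
$$
\mathcal R_yh(u)=\inf_a\mathbf E\Big[\int_0^\tau ne^{-(n+\lambda)t}h(u_t)\,dt+e^{-(n+\lambda)\tau}u_\tau\Big].
$$
Bold play between two levels shows that $\mathcal R_yh$ is convex. Formula (2.2) with $P=p_\pm$ shows that it lies between $u^{p_+}$ and $u^{p_-}$. Thus $\mathcal R_y$ maps $\mathcal K$ to itself. It is monotone, it is non-expansive in the supremum norm, and it depends continuously on $\theta(y)$ by Girsanov's theorem.

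Start from $u^{p_+}$ and apply $\Pi$ and $\mathcal R_y$ alternately. The iterates increase, uniformly in $u$ by (5.1), to a solution of
$$
\psi_n(\cdot,y)=\mathcal R_y\big[\Pi\psi_n(\cdot,y)\big]. \tag{5.3}
$$

By dynamic programming, this one-dimensional value function $h=\psi_n(\cdot,y)$ is a viscosity supersolution of its Hamilton–Jacobi–Bellman equation (Pham, 2009, Section 4.3). That is, if a parabola with slope $x$ and second derivative $A>0$ touches $h$ locally from below at $u\in(0,1)$, then
$$
rux-s(y)\,x^2/A-\lambda h(u)+n(\Pi\psi_n-\psi_n)(u,y)\le0 .
$$
Wherever $u(\cdot)$ is differentiable, such a parabola exists at $u(x)$ with $A=1/(u'(x)+\delta)$, for every $\delta>0$. This proves (5.2).

To compare $\psi_n$ with $\psi$, let $N$ be an independent unit-rate Poisson process. Consider the market with factor $Y^n_t=Y_{N_{nt}/n}$. At time $t$, let its investor observe $B^{(1)}$ up to $t$, the process $N$ up to $nt$, and the other Brownian motions up to $N_{nt}/n$. By (R), $Y^n$ jumps at rate $n$ with kernel $\Pi$, independently of $B^{(1)}$.

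Take any control in this market, and stop $e^{-\lambda t}\psi_n(u_t,Y^n_t)$ when $u_t$ leaves $(0,1)$. By (5.3), the stopped process is a submartingale along the jump times.

Now fix $u<u'$, and let $\eta$ and $T$ be as in Lemma 2.2. Take a control $a$ from $u'$ in the original market, with ruin time $\tau'$. Approximate it in $L^2[0,T]$, in probability, by a bounded step process whose value $a_i$ on $(t_i,t_{i+1}]$ is $\mathcal F_{t_{i-1}}$-measurable, with $a_0=0$. In the new market, use the admissible values $a_i\mathbf 1_{\{N_{nt_i}\ge nt_{i-1}\}}$.

We have $N_{nt}/n\to t$, uniformly on $[0,T]$. Hence, given $\delta>0$, a fine enough approximation and all large $n$ make the two gains differ by at most $\eta$, outside an event of probability $\delta$. Lemma 2.2 and the submartingale property give
$$
\psi_n(u,y)\le\mathbf E[e^{-\lambda\tau'}]+\delta .
$$
So $\limsup_n\psi_n(u,y)\le\psi(u',y)$. Let $u\uparrow u'$, using the Lipschitz bound in (5.1). ∎

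### 5.2. Two Monotone Weights

For $h\in\mathcal K$, let $\Gamma_h$ be the graph of $x=h'(u)$ with its jumps filled in. It is a monotone curve from $(0,0)$ to $(1,h'(1-))$. We use one weight on this curve for each part of Theorem 5.1:
$$
\text{(i)}\quad\omega=bu^{b-1}h+u^bx,\qquad b=\frac{\lambda(p-1)}{rp-\lambda};
$$
$$
\text{(ii)}\quad\omega=\Omega(h)\,x,\qquad\Omega(z)=\frac1L\Big(\frac1{\max(z,v)}-1\Big),\quad L=\ln\frac1v .
$$
Note that $0\le b\le1$ when $\lambda\le r$. In both cases, $0\le\omega\le Cx$ and $\int_{\Gamma_h}\omega\,du=1$. If $\xi$ is the difference of two members of $\mathcal K$, define
$$
\alpha_h(\xi)=\int_{\Gamma_h}\omega\,\xi\,\frac{dx}{x^2}.
$$
Since $|\xi|\le u$, (5.1) shows that this integral converges absolutely, with a uniform bound.

**Lemma 5.4.** *For either weight and all $h_0,h_1\in\mathcal K$,*
$$
\alpha_{h_0}(h_1-h_0)+\alpha_{h_1}(h_0-h_1)\ge0 .
$$

*Proof.* Let $\xi=h_1-h_0$ and $h=h_t=h_0+t\xi$. We show that $\alpha_{h_t}(\xi)$ is non-increasing in $t$. Integration by parts gives, in the two cases,
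$$
\alpha_h(\xi)=\int_0^1\Big[\frac{b\,(u^{b-1}h\xi)'}{h'}-(u^b\xi)'\ln h'\Big]du,\qquad
\alpha_h(\xi)=-\int_0^1(\Omega(h)\xi)'\ln h'\,du .
$$
The integrands are bounded by $C(1+|\ln u|)$, so both expressions are continuous in $t\in[0,1]$. For $0<t<1$, we have $|\xi'|\le h'/\min(t,1-t)$, which justifies the differentiations below.

(i) Direct differentiation gives
$$
-\frac{d}{dt}\alpha_{h_t}(\xi)=\int_0^1\frac{\omega\,\xi'^2+b(1-b)u^{b-2}\big(h'\xi^2-h\xi\xi'\big)}{h'^2}\,du .
$$
Since $\omega\ge u^bh'$ and $h\le uh'$, the numerator is at least
$$
u^{b-2}h'\Big[(u\xi')^2+b(1-b)\big(\xi^2-|\xi|\,|u\xi'|\big)\Big]\ge0 .
$$

(ii) For $\delta>0$, the increment $\alpha_{h_{t+\delta}}(\xi)-\alpha_{h_t}(\xi)$ equals
$$
\int\big(\Omega(h_{t+\delta})-\Omega(h_t)\big)\xi\;d\ln h'_{t+\delta}-\int_0^1(\Omega(h_t)\xi)'\ln\frac{h'_{t+\delta}}{h'_t}\,du .
$$
The first integral is non-positive, because $\Omega$ is non-increasing. Change variables to $z=h_t(u)$, and write a dot for $d/dz$. The upper right derivative of $\alpha_{h_t}(\xi)$ is then at most
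$$
-\int_0^1\big(\Omega\dot\xi^2+\dot\Omega\,\xi\dot\xi\big)\,dz .
$$
Since $\xi$ vanishes at both ends, the Cauchy–Schwarz inequality and integration by parts give
$$
L\int_0^1\Omega\dot\xi^2dz=\int_v^1\frac1{z^2}\Big(\int_0^z\dot\xi^2\Big)dz\ge\int_v^1\frac{\xi^2}{z^3}\,dz,
$$
$$
L\int_0^1\dot\Omega\,\xi\dot\xi\,dz=\frac{\xi^2|_{z=v}}{2v^2}-\int_v^1\frac{\xi^2}{z^3}\,dz .
$$
The sum is non-negative, so the derivative is non-positive. ∎

### 5.3. Proof of Theorem 5.1

Let $h=\psi_n(\cdot,y)$. Multiply (5.2) by $\omega/x^2$ and integrate in $x$. Since $\int\omega\,u'(x)\,dx\le\int_{\Gamma_h}\omega\,du=1$, we get
$$
s(y)\ge J(h)+n\int\alpha_h\big(\psi_n(\cdot,y')-h\big)\,\Pi(y,dy'),\qquad
J(h):=\int_{\Gamma_h}\omega\,(rux-\lambda h)\,\frac{dx}{x^2}.
$$
By reversibility, the measure $\nu(dy)\Pi(y,dy')$ is symmetric. Lemma 5.4 then shows that the last term in the inequality has a non-negative average. Hence
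$$
\langle J(\psi_n)\rangle\le\bar s . \tag{5.4}
$$
It remains to bound $J$ from below. Along $\Gamma_h$, let $P=ux/h\ge1$.

(i) Let $M=u^bh$, which increases from 0 to 1, and let $\Phi'(P)=(b+P)(rP-\lambda)/P^2$. Using $dx/x=dP/P+(P-1)\,du/u$, we find
$$
J(h)=\int_{\Gamma_h}\big(M\,d\Phi(P)+G(P)\,dM\big)=\Phi(h'(1-))+\int_{\Gamma_h}(G-\Phi)(P)\,dM .
$$
Our choice of $b$ gives
$$
(G-\Phi)'(P)=(\lambda-br)\frac{P-p}{P^2},\qquad\lambda-br=\frac{\lambda(r-\lambda)}{rp-\lambda}\ge0 .
$$
So $G-\Phi$ is smallest at $p$. Also, $\Phi'(P)=r-(\lambda-br)/P-b\lambda/P^2$ is non-decreasing, and $\Phi'(p)>0$. As $G(p)=\bar s$, it follows that
$$
J(h)\ge\bar s+\Phi'(p)\big(h'(1-)-p\big).
$$
By (5.4), $\langle\partial_u\psi_n(1-,\cdot)\rangle\le p$. Convexity and Lemma 5.3 give
$$
\liminf_n\partial_u\psi_n(1-,y)\ge\sup_{u<1}\frac{1-\psi(u,y)}{1-u}=\frac cr\,\zeta(y).
$$
Fatou's lemma completes this part.

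(ii) Let $U_n(y)$ solve $\psi_n(U_n,y)=v$, and write $z=h(u)$. Then $\ln(1/U_n)=\int_v^1dz/(zP)$. Integration by parts and the Cauchy–Schwarz inequality give
$$
J(h)=r\int_{\Gamma_h}\Omega(h)\,u\,dx=-r+\frac rL\int_v^1P\,\frac{dz}{z}\ge-r+\frac{rL}{\ln(1/U_n)} .
$$
Put $U=1-rw_v/c$. For $\vartheta<1$, convexity and Lemma 5.3 give $\limsup_n\psi_n(\vartheta U,y)\le\vartheta v<v$. Hence $\liminf_nU_n\ge U$. By (5.4) and Fatou's lemma, $r\langle p_v\rangle\le g$, which is the claim. ∎

## 6. Numerical Illustrations

We use the parameters of BHY: $r=0.02$, $\mu=0.1$, $c=0.1$ and $\sigma_*=0.25$. Then $g=0.0712$, and the safe level is $c/r=5$. All values below come from the formulas above.

### Observation 1

For $\lambda=0.04$, constant volatility gives $p\approx5.17$. At wealth $c/g\approx1.40$, the probability of ruin is about 18%. By Theorem 4.1, one-factor models with the same $\sigma_*$ make its average arbitrarily small at this wealth, and at no smaller wealth.

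These models revert quickly to the mean, so the fast approximation of BHY is not uniform in $f$ and $\rho$. They are also extreme: volatility ranges widely and rises with the stock price.

### Observation 2

In their experiments with $\lambda=0.04$, BHY find that the probability of ruin ignores the sign of $\rho$ and increases slightly with $|\rho|$. For $\lambda=0$, Theorem 3.5 gives an exact counterpart of the first finding, since $\rho=1$ and $\rho=-1$ yield the same average slope at zero wealth.

The second finding is not a general rule. For $\lambda=0$, non-constant $f$ and any fixed $|\rho|<1$, a sufficiently poor individual is better off on average with $\rho=\pm1$.

### Observation 3

For $\lambda=0$, Corollary 5.2 applies to all targets $v\ge0.029$. Under (R), an endowment that accepts a 5% probability of ruin needs capital of at least 2.84 on average, whatever the speeds and the number of factors.

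For $\lambda=0.04$, Corollary 3.4 gives $\langle\psi\rangle\ge1-1.42\,w$ in every model, while the constant-volatility tangent is about $1-1.03\,w$. We do not claim that $\kappa$ is sharp when $\lambda>0$, and we have not determined $\Psi$ below $c/g$ in that case. We also do not know whether Theorem 5.1(i) holds for $\lambda>r$, or whether the analogue of Theorem 5.1(ii) holds for $\lambda>0$.
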